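# The Sharp Tolerance of the Stochastic Approximation PageRank Algorithm to Drifting Randomizations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The distributed PageRank algorithm of Lei and Chen, based on stochastic approximation (SA), is strongly consistent when the averages of its randomized matrices converge to a suitable limit. This note determines how far that condition can be relaxed for their unreliable channel scheme, in which the outlinks of a page work or fail together. Suppose that the empirical transmission frequency of each page stays asymptotically within a factor $1\pm\varepsilon$ of its design value, but need not converge. Then the asymptotic $\ell_1$ error is $O(\min\{1,\varepsilon n,\varepsilon/\sqrt\alpha\})$, where $n$ is the number of pages and $\alpha$ is the damping factor. For $n\ge3$, $\alpha\le1/2$ and a frequency band inside $[0,1]$, a ring attains this order for every deterministic nonsummable sequence of step sizes in $(0,1]$. Logarithmic averaging of the original algorithm reduces the error to $O(\varepsilon)$. The main tool is a sharp-order inequality for Markov chains: every generator $Q$ on $n$ states satisfies $\int_0^\infty\|Qe^{tQ}\|_\infty\,dt\le Cn$ with an absolute constant $C$.

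**Index Terms**—Distributed randomized PageRank algorithm, stochastic approximation, lower bound, robustness, Markov chain.

## I. INTRODUCTION

A randomized PageRank algorithm is tuned to the frequency with which its messages get through. On a real network this frequency is known only approximately, and it changes with time. We ask how much accuracy is lost as a result.

Consider a web with $n\ge2$ pages and a column-stochastic link matrix $H$. Let $S^n$ be the set of probability vectors in $\mathbb R^n$, let $J=\frac1n1_n1_n^T$, and let $\alpha\in(0,1)$ be the damping factor. The PageRank vector $x^*$ [2] is defined by
$$x^*=Mx^*,\quad x^*\in S^n,\qquad M=(1-\alpha)H+\alpha J.\tag{1}$$
Building on the randomized schemes of Ishii and Tempo [3], Lei and Chen [1] estimate $x^*$ by
$$x(k+1)=x(k)+a_k\big(M_kx(k)-x(k)\big),\qquad x(1)\in S^n,\tag{2}$$
where $a_k=1/k$ and the matrices $M_k$ are column-stochastic. Their convergence theorem has a single hypothesis on the randomization, called A1: the averages $\frac1k\sum_{l\le k}M_l$ converge to a matrix that fixes $x^*$. It does not address averages that miss this target by a relative amount $\varepsilon$.

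Existing perturbation results do not settle this case. Arguments that use only the contraction of $M$, as in [1, Sec. IV] and [4], lead to errors of order $\varepsilon/\alpha$. The entrywise bounds of [5], [6] avoid the factor $1/\alpha$, but they compare the stationary vectors of two fixed matrices. Linear response formulas for time-dependent rates are derived in [7]. Varying update frequencies are also allowed in asynchronous SA [8], where they rescale the components of the mean field and preserve its root. In (2) they move the root.

In this note, we find the worst-case error for the unreliable channel scheme of [1], in which the outlinks of a page work or fail together. Let each transmission frequency stay asymptotically in the band $[p(1-\varepsilon),p(1+\varepsilon)]\subset[0,1]$. For $n\ge3$ and $\alpha\le1/2$, the worst asymptotic $\ell_1$ errors are as follows, up to absolute constants.

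| Frequencies | Estimate, with $a_k=1/k$ | Worst-case error |
|---|---|---|
| convergent | $x(k)$ | $\varepsilon$ |
| possibly drifting | $x(k)$ | $\min\{1,\ \varepsilon n,\ \varepsilon/\sqrt\alpha\}$ |
| possibly drifting | logarithmic average of $x(k)$ | $\varepsilon$ |

No deterministic choice of $a_k\in(0,1]$ with $\sum a_k=\infty$ improves the second row. Thus a drift can be far more harmful than any constant error of the same size.

The hardest step is the bound of order $\varepsilon n$, which is uniform in $H$ and $\alpha$. It follows from the inequality
$$\int_0^\infty\|Qe^{tQ}\|_\infty\,dt\le Cn\tag{3}$$
for all Markov generators on $n$ states. To our knowledge, (3) is new. The closest earlier results are the following.

- By the theorem of Dmitriev and Dynkin [9], every nonzero eigenvalue $\lambda$ of $Q$ satisfies $\int_0^\infty|\lambda e^{t\lambda}|\,dt\le1/\sin(\pi/n)$. This is (3) for a single mode. A chain may have $n-1$ such modes, with widely separated time scales and nearly parallel eigenvectors.
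- Boyd and Doyle [10] bound the $\ell_1$ norm of an impulse response of order $n$ by $O(n)$ times the peak frequency response. For $Qe^{tQ}$ on a ring this peak is at least $n/\pi$, so that route cannot give better than order $n^2$.

Our proof borrows from Aldous and Shepp [11] the idea of using a martingale to show that a chain with few states is an imprecise clock. The trace of the resolvent, which we use to count states at a given time scale, plays a similar role in [12].

Section II describes the relaxed condition. Inequality (3) is proved in Section III and applied to the algorithm in Section IV. The lower bounds are constructed in Section V, and Section VI concludes the note.

## II. RANDOMIZATION

Let $\mathcal Z=\{z\in\mathbb R^n:1_n^Tz=0\}$. Matrix norms are those induced by the corresponding vector norms.

Let $\bar M$ be an irreducible column-stochastic matrix with $\bar Mx^*=x^*$, and set $A=\bar M-I$. Then $A$ is a bijection of $\mathcal Z$, and $e^{tA}z\to0$ as $t\to\infty$ for $z\in\mathcal Z$. Hence there is a unique matrix $W_k$ with columns in $\mathcal Z$ such that
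$$\Delta_k:=\frac1k\sum_{l=1}^kM_l-\bar M=AW_k.\tag{4}$$
The sequence $W_k$ is bounded. We set $\Delta_0=W_0=0$ and introduce the following condition.

**A1($\eta$):** $\ \limsup_{k\to\infty}\|W_k\|_1\le\eta$.

Condition A1(0) is A1 with an irreducible limit. To interpret $\eta$, note that any $x'\in S^n$ fixed by $\bar M+\Delta_k$ satisfies $A(x'-x^*+W_kx')=0$. Therefore
$$x'-x^*=-W_kx'.\tag{5}$$
So $\eta$ bounds the asymptotic error of solving the averaged problem exactly.

We now describe the scheme. Let $\theta_j(k)=1$ if page $j$ transmits successfully to its outlinks at time $k$. Otherwise let $\theta_j(k)=0$, in which case the page keeps its score. For a design frequency $p\in(0,1]$, set
$$D_k=\operatorname{diag}(\theta_1(k),\dots,\theta_n(k)),\qquad\gamma=\frac p{1-\alpha+\alpha p}\le1,\qquad\bar\alpha=\gamma\alpha,$$
$$M_k=(1-\bar\alpha)\big(I+(H-I)D_k\big)+\bar\alpha J.\tag{6}$$
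This is the form of scheme S2 of [1], where $\theta_j(k)$ is the product of a Bernoulli trigger and a Markov channel state. We drop the probabilistic model and assume only the following.

**F($\varepsilon$):** $\ \displaystyle\limsup_{k\to\infty}\Big|\frac1k\sum_{l=1}^k\theta_j(l)-p\Big|\le\varepsilon p$ for every page $j$.

**Lemma 2.1:** For the scheme (6), F($\varepsilon$) implies A1($2\varepsilon$) with $\bar M=I+\gamma(M-I)$.

*Proof:* Since $(1-\bar\alpha)p=\gamma(1-\alpha)$, we have
$$M_k-I=\gamma\big[(1-\alpha)(H-I)D_k/p+\alpha(J-I)\big].\tag{7}$$
Thus $\Delta_k=\gamma(1-\alpha)(H-I)B_k$, where $B_k=\frac1{kp}\sum_{l\le k}D_l-I$.

The matrix $\Pi=\alpha(I-(1-\alpha)H)^{-1}$ is column-stochastic, so the columns of $I-\Pi$ lie in $\mathcal Z$. On $\mathcal Z$, the matrix $A$ acts as $\gamma((1-\alpha)H-I)$. Hence $A(I-\Pi)=\gamma(1-\alpha)(H-I)$. It follows that $W_k=(I-\Pi)B_k$ and $\|W_k\|_1\le2\|B_k\|_1$. ∎

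## III. AN INEQUALITY FOR FINITE MARKOV CHAINS

In this section, $Q$ is an arbitrary $n\times n$ generator, i.e., its off-diagonal entries are nonnegative and its rows sum to zero. We write $X_t$ for the associated chain and $\|\cdot\|$ for $\|\cdot\|_\infty$. For $t\ge0$ and $s>0$, define
$$P_t=e^{tQ},\qquad\varphi(t)=\|QP_t\|,\qquad R_s=s(sI-Q)^{-1},$$
$$g_j(s)=\int_0^\infty e^{-st}P_t(j,j)\,dt,\qquad m(s)=\operatorname{tr}R_s=s\sum_jg_j(s).$$
The matrices $P_t$ and $R_s$ are row-stochastic, and each $g_j$ is positive and decreasing. The function $\varphi$ is continuous and nonincreasing, and $\|Q^2P_{2t}\|\le\varphi(t)^2$.

We shall attach to each frequency $\omega$ a number $K(\omega)$. Roughly, it bounds the number of periods for which an oscillation of that frequency survives (Lemma 3.3). Large values of $K(\omega)$ use up the total increase of $m$, which is at most $n$ (Lemma 3.2). Lemma 3.1 handles the remaining time scales.

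**Lemma 3.1:** For all $i,j$, we have $R_s(i,j)\le R_s(j,j)$, and $R_s(j,j)$ is nondecreasing in $s$. In particular, $m$ is nondecreasing with values in $[0,n]$. Moreover,
$$\|R_s-R_s^2\|\le2s\,m'(s).\tag{8}$$

*Proof:* Let $T_j$ be the hitting time of $j$. The strong Markov property gives
$$R_s(i,j)=\mathbb E_i[e^{-sT_j}]\,R_s(j,j),\tag{9}$$
which proves the first claim. Hence $R_s^2(j,j)=\sum_iR_s(j,i)R_s(i,j)\le R_s(j,j)$. Since $s\,\partial_sR_s=R_s-R_s^2$, the second claim follows.

The first factor in (9) lies in $[0,1]$ and is nonincreasing in $s$. Thus $\partial_sR_s(i,j)\le\partial_sR_s(j,j)$, and the positive entries in any row of $\partial_sR_s$ sum to at most $m'(s)$. Each row of $\partial_sR_s$ sums to zero, which gives (8). ∎

Let $\Omega=\{4^l:l\in\mathbb Z\}$, and define
$$F(\omega,s)=\{j:g_j(s)\ge g_j(\omega)/2\}.$$
For $\omega\in\Omega$, let $K(\omega)$ be the least $K\in\{4,16,64,\dots\}$ such that
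$$\omega\sum_{j\in F(\omega,K\omega)}g_j(\omega)\le\frac16.\tag{10}$$
It exists because $g_j(s)\le1/s$, so that $F(\omega,s)$ is empty for large $s$.

**Lemma 3.2:** $\ \sum_{\omega\in\Omega}(K(\omega)-4)\le128n$.

*Proof:* Suppose $K(\omega)\ge16$, and put $s=K(\omega)\omega/4$. Then $s\in\Omega$ and $s/4\ge\omega$. By the minimality of $K(\omega)$,
$$\sum_{j\in F(\omega,s)}g_j(\omega)>\frac1{6\omega}.$$
For $j\in F(\omega,s)$, we have
$$R_s(j,j)-R_{s/4}(j,j)=sg_j(s)-\tfrac s4g_j(s/4)\ge\tfrac s4g_j(\omega).$$
For every other $j$ this difference is nonnegative by Lemma 3.1. Therefore
$$d(s):=m(s)-m(s/4)\ge\frac s{24\omega}=\frac{K(\omega)}{96}.$$

Now fix $s\in\Omega$ and consider all $\omega$ that lead to this $s$. The numbers $K(\omega)=4s/\omega$ are distinct powers of 4, each at most $96d(s)$. Their sum is thus at most $128d(s)$. Finally, $\sum_{s\in\Omega}d(s)\le n$. ∎

**Lemma 3.3:** Let $C_1=4\cdot10^8$ and $\omega\in\Omega$. If $\varphi(t_0)\le\omega/24$, then
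$$\varphi\big(2t_0+C_1K(\omega)/\omega\big)\le\omega/96.$$

*Proof:* Write $s=K(\omega)\omega$, $F=F(\omega,s)$, $T=C_1s/\omega^2$ and $\ell=1/(4s)$. Take any $f_0$ with $\|f_0\|\le1$, and set $f=P_{2t_0}f_0$. Then
$$\|f\|\le1,\qquad\|Qf\|\le\omega/24,\qquad\|Q^2f\|\le\omega^2/576.$$
Start the chain at an arbitrary state, and consider the martingales
$$Y_t=(P_{T-t}f)(X_t),\qquad Z_t=(P_{T-t}Qf)(X_t),\qquad0\le t\le T,$$
held constant after time $T$. It suffices to prove $|Z_0|\le\omega/96$.

*Step 1: Martingale increments.* If $U$ is a martingale with $|U_t|\le b$, then $\mathbb EU_u^2$ is nondecreasing in $u$ with values in $[0,b^2]$. Hence, for $h>0$,
$$\int_0^\infty\mathbb E(U_{u+h}-U_u)^2du=\int_0^\infty\big(\mathbb EU_{u+h}^2-\mathbb EU_u^2\big)du\le hb^2.\tag{11}$$
Define $V_u=\sup_{t\ge\ell}|Y_{u+t}-Y_u|/t$. Split the range of $t$ into the intervals $[2^{r-1}\ell,2^r\ell]$, $r\ge1$. Doob's $L^2$ inequality and (11) give
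$$\int_0^\infty\mathbb EV_u^2\,du\le\sum_{r\ge1}\frac{4\cdot2^r\ell}{(2^{r-1}\ell)^2}=\frac{16}\ell=64s.\tag{12}$$

*Step 2: Returns to states outside $F$.* Let $j\notin F$. For the chain started at $j$, let $\tau=\inf\{t\ge\ell:X_t=j\}$. Then
$$g_j(\omega)\le\int_0^\ell P_t(j,j)\,dt+\mathbb E_j[e^{-\omega\tau}]\,g_j(\omega).$$
The integral is at most $e^{1/4}g_j(s)<0.65\,g_j(\omega)$. Consequently,
$$\mathbb P_j\{\tau\le3/\omega\}\ge\mathbb E_j[e^{-\omega\tau}]-e^{-3}\ge0.35-e^{-3}>1/4.$$

Let $u\le T-3/\omega$. Given the path up to time $u$ with $X_u=j$, with probability at least $1/4$ there is a $t\in[\ell,3/\omega]$ such that $X_{u+t}=j$. For this $t$,
$$Y_{u+t}-Y_u=(P_{T-u-t}f)(j)-(P_{T-u}f)(j).$$
Taylor's formula then gives $|Y_{u+t}-Y_u+tZ_u|\le t^2\|Q^2f\|/2$, so that $V_u\ge|Z_u|-\omega/384$. Since $V_u\ge0$ always, we obtain
$$\mathbb E\big[|Z_u|;\,X_u\notin F\big]\le4\,\mathbb EV_u+\omega/384,\qquad u\le T-3/\omega.\tag{13}$$

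*Step 3: Averaging over time.* Let $\sigma$ and $\zeta$ be uniform on $[0,T/2]$ and $[0,1/\omega]$, independent of each other and of the chain. For every state $i$, Lemma 3.1 and (10) give
$$\mathbb P_i\{X_\zeta\in F\}\le e\sum_{j\in F}R_\omega(i,j)\le e/6<1/2.$$
By the martingale and Markov properties,
$$\begin{aligned}|Z_0|\le\mathbb E|Z_\sigma|&\le2\,\mathbb E\big[|Z_\sigma|;\,X_{\sigma+\zeta}\notin F\big]\\&\le2\,\mathbb E\big[|Z_{\sigma+\zeta}|;\,X_{\sigma+\zeta}\notin F\big]+2\,\mathbb E|Z_{\sigma+\zeta}-Z_\sigma|.\end{aligned}$$
Both $\sigma$ and $\sigma+\zeta$ have densities at most $2/T$. Also $\sigma+\zeta\le T-3/\omega$, because $T\ge8/\omega$. Apply (13) and (12) to the first term and (11) to the second, using the Cauchy–Schwarz inequality in both. This yields
$$|Z_0|\le8\sqrt{\frac{128s}T}+\frac\omega{192}+\frac\omega{12}\sqrt{\frac2{\omega T}}\le100\sqrt{\frac sT}+\frac\omega{192}=\frac\omega{200}+\frac\omega{192}<\frac\omega{96}.\qquad∎$$

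**Theorem 3.4:** There is an absolute constant $C$ such that every generator $Q$ on $n$ states satisfies
$$\int_0^\infty\|Qe^{tQ}\|_\infty\,dt\le Cn.$$

*Proof:* For $\omega\in\Omega$, let $t_\omega=\min\{t\ge0:\varphi(t)\le\omega/24\}$. This is zero for large $\omega$. By Lemma 3.3 and induction it is finite for all $\omega$, and
$$t_{\omega/4}\le2t_\omega+C_1K(\omega)/\omega.$$
Hence the numbers $c(\omega)=(\omega t_\omega-2C_1)_+$ satisfy
$$c(\omega/4)\le\tfrac12c(\omega)+\tfrac14C_1(K(\omega)-4).$$
Sum over $\omega\ge\omega_0$, where only finitely many $c(\omega)$ are nonzero, and then let $\omega_0\to0$. By Lemma 3.2,
$$\sum_{\omega\in\Omega}c(\omega)\le64C_1n.$$

Consider the planar region $\{(t,\lambda):t>0,\ C_1/t<\lambda<\varphi(t)\}$. For $\lambda\in[\omega/24,\omega/6)$, every $t$ in its section at height $\lambda$ satisfies $6C_1/\omega<t<t_\omega$. The section therefore has length at most $c(\omega)/\omega$. Integrating in $\lambda$ gives
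$$\int_0^\infty\big(\varphi(t)-C_1/t\big)_+dt\le\frac18\sum_{\omega\in\Omega}c(\omega)\le8C_1n.\tag{14}$$

Now fix $t>0$. If $\varphi(t)\ge2C_1/t$, then
$$\varphi(2t)\le\varphi(t)\le2\big(\varphi(t)-C_1/t\big).$$
Otherwise, put $s=1/t$. From $R_s(I-tQ)=I$ and $QR_s=s(R_s-I)$, we get
$$QP_{2t}=s(R_s^2-R_s)\big[(I-tQ)P_t\big]^2.$$
In this case (8) gives $\varphi(2t)\le2(1+2C_1)^2\,t^{-2}m'(1/t)$.

Since $\int_0^\infty t^{-2}m'(1/t)\,dt\le n$, the two cases and (14) together yield
$$\frac12\int_0^\infty\varphi(t)\,dt=\int_0^\infty\varphi(2t)\,dt\le16C_1n+2(1+2C_1)^2n.\qquad∎$$

**Remark 3.5:** The order $n$ is optimal. The directed ring with unit rates has the eigenvalue $\lambda=e^{2\pi\mathrm i/n}-1$, so its integral is at least $|\lambda|/|\operatorname{Re}\lambda|=1/\sin(\pi/n)\ge n/\pi$. The constant $C$ given by the proof is very large and has not been optimized.

**Remark 3.6:** By Theorem 3.4, the distribution of any time-homogeneous continuous-time chain on $n$ states traces a curve of $\ell_1$ length at most $Cn$. Neither reversibility nor a bound on the mixing time is needed.

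## IV. THE ROBUSTNESS OF THE ALGORITHM BASED ON SA

In this section $a_k=1/k$. Set $t_k=\sum_{l<k}1/l$, and define
$$L=\int_0^\infty\|Ae^{tA}\|_1\,dt,\qquad\hat x(k)=\frac1{t_{k+1}}\sum_{l=1}^k\frac{x(l)}l.$$
Each page can compute its own component of the logarithmic average $\hat x(k)$ without further communication. Since $A^T$ is a generator, Theorem 3.4 gives $L\le Cn$.

**Theorem 4.1:** On every sample path satisfying A1($\eta$), and for any $x(1)\in S^n$, the algorithm (2) with $a_k=1/k$ satisfies
$$\limsup_{k\to\infty}\|x(k)-x^*\|_1\le(2+3L)\eta,\qquad\limsup_{k\to\infty}\|\hat x(k)-x^*\|_1\le3\eta.$$

*Proof:* As in [1], we use summation by parts. Write $A_k=M_k-I$. By (4),
$$\tfrac1kA_k=\tfrac1kA+\Delta_k-\Delta_{k-1}+\tfrac1k\Delta_{k-1}.$$
Define $y(k)=x(k)-x^*-\Delta_{k-1}x(k)\in\mathcal Z$. Substituting (2), we find
$$\begin{aligned}y(k+1)-y(k)&=\tfrac1k\big[Ax(k)+\Delta_{k-1}x(k)-\Delta_kA_kx(k)\big]\\&=\tfrac1kA\big(x(k)-x^*+v_k\big)=\tfrac1kA\big(y(k)+u_k\big),\end{aligned}\tag{15}$$
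where
$$v_k=W_{k-1}x(k)-W_kA_kx(k),\qquad u_k=\bar MW_{k-1}x(k)-W_kA_kx(k).$$
Both vectors lie in $\mathcal Z$. Since $x(k)\in S^n$ and $\|A_k\|_1\le2$, both $\limsup\|u_k\|_1$ and $\limsup\|v_k\|_1$ are at most $3\eta$.

The last form of (15) can be rewritten as
$$y(k+1)=e^{A/k}y(k)+(e^{A/k}-I)u_k+\rho_k,$$
where $\rho_k=(I+A/k-e^{A/k})(y(k)+u_k)=O(k^{-2})$. Notice that $\|e^{tA}\|_1=1$ and
$$e^{(t_k-t_{l+1})A}(e^{A/l}-I)=\int_{t_k-t_{l+1}}^{t_k-t_l}Ae^{sA}ds,$$
where the intervals for different $l$ do not overlap. Iterating from $k_0$ gives
$$\|y(k)\|_1\le\|e^{(t_k-t_{k_0})A}y(k_0)\|_1+L\sup_{l\ge k_0}\|u_l\|_1+\sum_{l\ge k_0}\|\rho_l\|_1.$$
Letting $k\to\infty$ and then $k_0\to\infty$, we get $\limsup\|y(k)\|_1\le3L\eta$. Since $\limsup\|\Delta_k\|_1\le2\eta$, the first bound follows.

Let $\hat v_k$ be the logarithmic average of $v_1,\dots,v_k$. Summing the middle form of (15) gives
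$$A\big(\hat x(k)-x^*+\hat v_k\big)=\frac{y(k+1)-y(1)}{t_{k+1}}\to0.$$
As $A$ is invertible on $\mathcal Z$, we have $\hat x(k)-x^*+\hat v_k\to0$. This proves the second bound. ∎

**Corollary 4.2:** For any column-stochastic $H$, the scheme (6) with $a_k=1/k$ satisfies, under F($\varepsilon$),
$$\limsup_{k\to\infty}\|x(k)-x^*\|_1\le\min\Big\{2,\ (4+6Cn)\varepsilon,\ \frac{26\,\varepsilon}{\sqrt\alpha}\Big\},\tag{16}$$
$$\limsup_{k\to\infty}\|\hat x(k)-x^*\|_1\le6\varepsilon.\tag{17}$$
If, in addition, the empirical frequencies converge, then $x(k)$ converges to a vector within $\ell_1$ distance $2\varepsilon$ of $x^*$.

*Proof:* By Lemma 2.1, Theorem 4.1 applies with $\eta=2\varepsilon$ and $A=\gamma G$, where $G=M-I$. Rescaling time shows that $L=\int_0^\infty\|Ge^{tG}\|_1dt$.

We use the standard Poisson estimate, a linear continuous-time counterpart of [13]. Differentiating $e^{tG}=\sum_re^{-t}t^rM^r/r!$ gives
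$$\|Ge^{tG}\|_1\le\mathbb E|N-t|/t\le t^{-1/2},$$
where $N$ is Poisson with mean $t$. The columns of $Ge^{tG/2}$ lie in $\mathcal Z$, on which $\|e^{tG/2}z\|_1\le e^{-\alpha t/2}\|z\|_1$. Therefore
$$L\le\int_0^\infty e^{-\alpha t/2}(t/2)^{-1/2}dt=2\sqrt{\pi/\alpha}.$$
Together with $L\le Cn$ and $4+12\sqrt\pi<26$, this gives (16) and (17).

If the frequencies converge, the averages of $M_k$ tend to a positive column-stochastic matrix with some stationary vector $x'$. The proof of Theorem 4.1 uses only that $x^*$ is stationary for $\bar M$. Applied to this limit with $\eta=0$, it gives $x(k)\to x'$. The calculation (5), with $\lim W_k$ in place of $W_k$, gives $\|x'-x^*\|_1\le2\varepsilon$. ∎

## V. EXAMPLES

We give two examples showing that (16) and (17) have the correct orders. Throughout this section,
$$n\ge3,\qquad0<\alpha\le\tfrac12,\qquad0<\varepsilon\le1,\qquad p(1+\varepsilon)\le1.\tag{18}$$
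The web is the ring in which page $j$ links only to page $j+1\pmod n$, so $x^*=1_n/n$. The variables $\theta_j(k)$ are independent, with
$$\mathbb P\{\theta_j(k)=1\}=p\,r_j(k),\qquad|r_j(k)-1|\le\varepsilon,\tag{19}$$
where the numbers $r_j(k)$ are deterministic. By the strong law of large numbers, F($\varepsilon$) holds almost surely.

*Example 1:* We let the success probabilities form a wave that travels around the ring at the same speed as the scores. The small deviations then act on the same part of the mass for a long time.

**Theorem 5.1:** Assume (18), and let $\Lambda=\min\{n,\alpha^{-1/2}\}$. For every deterministic sequence $a_k\in(0,1]$ with $\sum a_k=\infty$, there are probabilities (19) such that the algorithm (2), (6) on the ring satisfies, for any $x(1)\in S^n$,
$$\limsup_{k\to\infty}\|x(k)-x^*\|_1\ge\min\Big\{\frac14,\ \frac{\varepsilon\Lambda}{36}\Big\}\quad\text{a.s.}$$
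The same lower bound holds for $\liminf_k\mathbb E\|x(k)-x^*\|_1$.

*Proof:* Put $\kappa=\alpha/(1-\alpha)\le2\alpha$ and $h_k=\gamma(1-\alpha)a_k\in(0,1]$. By (7) and independence, $\mathbb Ex(k)$ solves the recursion
$$\xi_j(k+1)=\xi_j(k)+h_k\Big[r_{j-1}(k)\xi_{j-1}(k)-r_j(k)\xi_j(k)+\kappa\big(\tfrac1n-\xi_j(k)\big)\Big].\tag{20}$$
We prescribe a solution of (20) and then choose $r_j(k)$ to produce it. Let
$$\vartheta=\frac{2\pi}n\Big\lceil\frac n{4\Lambda}\Big\rceil,\qquad b=\min\Big\{\frac12,\frac{\varepsilon\Lambda}{18}\Big\}.$$
Since $1\le\Lambda\le n$ and $\lceil n/4\rceil<n/2$, we have
$$0<\vartheta<\pi,\qquad\frac\pi{2\Lambda}\le\vartheta\le\frac{5\pi}{2\Lambda}.$$
Define
$$z_j(k)=b\exp\Big(\mathrm i\vartheta\Big(j-\sum_{l<k}h_l\Big)\Big),\qquad w_k=\frac{\kappa+(e^{-\mathrm ih_k\vartheta}-1)/h_k}{e^{-\mathrm i\vartheta}-1},$$
$$\xi_j(k)=\frac{1+\operatorname{Re}z_j(k)}n,\qquad r_j(k)=\frac{1+\operatorname{Re}(w_kz_j(k))}{1+\operatorname{Re}z_j(k)}.\tag{21}$$
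Then $\xi(k)\in S^n$, and the bracket in (20) equals
$$\frac1n\operatorname{Re}\Big[\big(w_k(e^{-\mathrm i\vartheta}-1)-\kappa\big)z_j(k)\Big]=\frac{\operatorname{Re}\big(z_j(k+1)-z_j(k)\big)}{nh_k}.$$
Hence (21) solves (20) exactly.

We next check (19). We have $|e^{-\mathrm i\vartheta}-1|\ge2\vartheta/\pi$ and, for $0<h\le1$,
$$\Big|\frac{e^{-\mathrm ih\vartheta}-1}h-(e^{-\mathrm i\vartheta}-1)\Big|=\Big|\int_0^\vartheta(e^{-\mathrm ihu}-e^{-\mathrm iu})\,du\Big|\le\frac{\vartheta^2}2.$$
Therefore
$$|w_k-1|\le\frac{\pi\kappa}{2\vartheta}+\frac{\pi\vartheta}4\le2\alpha\Lambda+\frac{5\pi^2}{8\Lambda}\le\frac9\Lambda.$$
It follows that $|r_j(k)-1|\le b|w_k-1|/(1-b)\le18b/\Lambda\le\varepsilon$.

Since $e^{2\mathrm i\vartheta}$ is an $n$th root of unity other than 1, we have $\sum_j\cos^2(\vartheta j-\phi)=n/2$ for every $\phi$. Using $|\cos|\ge\cos^2$, we get
$$\|\xi(k)-x^*\|_1\ge b/2\quad\text{for all }k.\tag{22}$$

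On $\mathcal Z$, both $I+a_k(M_k-I)$ and its expectation contract the $\ell_1$ norm by the factor $1-\bar\alpha a_k$. The product of these factors tends to zero. Thus $\mathbb Ex(k)-\xi(k)\to0$, and (22) with Jensen's inequality gives $\liminf\mathbb E\|x(k)-x^*\|_1\ge b/2$.

The same contraction shows that $\limsup\|x(k)-x^*\|_1$ is unaffected by changing finitely many $D_k$. By Kolmogorov's zero-one law it is almost surely constant. By the reverse Fatou lemma, this constant is at least $b/2$. ∎

**Remark 5.2:** For $a_k=1/k$, ordinary averaging of the iterates does not remove the wave. Here $z_j(k)$ is asymptotic to a constant multiple of $k^{-\mathrm i\nu}$, where $\nu=\gamma(1-\alpha)\vartheta<\pi$. Hence
$$\frac1k\sum_{l\le k}z_j(l)=\frac{z_j(k)}{1-\mathrm i\nu}+o(1).$$
Since $|1-\mathrm i\nu|<4$, the expected error of the arithmetic mean is asymptotically at least $b/8$. This is the reason for the logarithmic weights in $\hat x(k)$.

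*Example 2:* Let $a_k=1/k$. In (21), take the time-independent values
$$\vartheta=\frac{2\pi}n\Big\lceil\frac n4\Big\rceil,\qquad z_j=\frac\varepsilon4e^{\mathrm i\vartheta j},\qquad w=\frac\kappa{e^{-\mathrm i\vartheta}-1}.$$
Since $\pi/2\le\vartheta<\pi$ and $\kappa\le1$, we have $|w-1|\le2$, so (19) holds. The bracket in (20) vanishes, so $\xi$ is the stationary vector of $\mathbb EM_k$. The frequencies converge almost surely, and the proof of Corollary 4.2 gives $x(k)\to\xi$, hence also $\hat x(k)\to\xi$. As in (22), $\|\xi-x^*\|_1\ge\varepsilon/8$. Thus both bounds of order $\varepsilon$ in Corollary 4.2 are sharp up to constants.

**Remark 5.3:** These lower bounds concern the recursion (2). They do not apply to algorithms of a different form, such as that of [14], in which each page keeps a second variable for the mass it has not yet passed on.

## VI. CONCLUSIONS

We have determined how far the averaging condition of [1] can be relaxed for the scheme (6). Under (18), the worst asymptotic error of the SA algorithm is of order $\min\{1,\varepsilon n,\varepsilon/\sqrt\alpha\}$. It is therefore small on all webs exactly when $\varepsilon$ is small compared with $\max\{1/n,\sqrt\alpha\}$. The step size $1/k$ is optimal in order among deterministic nonsummable step sizes in $(0,1]$, while logarithmic averaging lowers the error to order $\varepsilon$.

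The best constant in (3) remains unknown; the ring shows that it is at least $1/\pi$. It would also be useful to know which features of a given web, other than its size, determine the amplification of the drift.
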